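# The optimal error rate of high-dimensional quadratic classification in non-sparse settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest asymptotic error rate for classifying between two unknown Gaussian populations when the dimension far exceeds the sample size $N$ and nothing is sparse. The means and covariance matrices may both differ, and the covariance matrices need not commute. The pooled covariance matrix may have almost $N^{1/2}$ arbitrarily large spikes, provided that no eigenvalue lies near the detection threshold. We give an explicit formula for the optimal rate at each such pair of populations. No rotation-invariant classifier beats it, even one designed for the true parameters. A single quadratic classifier attains it without knowing them. This yields a necessary and sufficient condition for consistency. For bounded eigenvalues in dimension $p$, the condition acquires a new term at each of $N=p^{2/3},p^{4/5},p^{6/7},\dots$. With many more than $N^{1/2}$ spikes, no universally optimal classifier exists.

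**Keywords:** Geometric classifier; HDLSS; Invariance; Malliavin calculus; Phase transition; Spiked model

## 1 Introduction

Many experiments record thousands of variables on a few dozen subjects. Numerous classifiers exist for such high-dimension, low-sample-size (HDLSS) data, each with a sufficient condition for its accuracy. When those conditions fail, one would like to know whether the fault lies with the classifier or with the data.

Let $\pi_i=N_p(\mu_i,\Sigma_i)$, $i=1,2$, with positive definite $\Sigma_i$. We observe $n_i$ independent vectors from $\pi_i$ and must classify a further independent vector $x_0$. Put
$$N=n_1+n_2,\quad m=\frac{n_1n_2}{N},\quad \mu=\mu_1-\mu_2,\quad D=\Sigma_1-\Sigma_2,\quad \Sigma=\frac{n_1\Sigma_1+n_2\Sigma_2}{N}.$$
Let $e(i)$ be the probability of misclassification when $x_0\in\pi_i$, and let $e=\{e(1)+e(2)\}/2$. A classifier is *consistent* if $e\to0$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\varphi,\Phi$ for the standard normal density and distribution function.

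Under sparsity the Bayes error rate is attainable; see Li and Shao (2015) and Cai and Zhang (2021). Wang, Wu and Yao (2021) gave phase diagrams for rare and weak signals. Without sparsity the Bayes rate can be out of reach even for spherical populations (Rohban et al., 2013).

For non-sparse data, Hall, Marron and Neeman (2005) found a geometric representation. It underlies distance-based discriminant analysis (DBDA; Chan and Hall, 2009; Aoshima and Yata, 2014) and the geometric classifier (GQDA; Aoshima and Yata, 2011). Aoshima and Yata (2015) placed both in a family of quadratic classifiers. They proposed consistency as the goal and gave sufficient conditions for it. Classifiers for spiked covariance matrices were later studied by Aoshima and Yata (2019), Sifaou, Kammoun and Alouini (2020), Ishii, Yata and Aoshima (2022), and Kim, Ahn and Jung (2022).

Those works analyze particular families of rules. In this paper, we ask when consistency is possible at all, and what error rate replaces the Bayes rate otherwise.

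We express the absence of sparsity by having no preferred coordinates. A possibly randomized classifier is *invariant* if it is unchanged when one map $x\mapsto Ox+c$, with $O$ orthogonal, is applied to all observations. DBDA, GQDA, nearest neighbors, ridge-regularized rules and the usual support vector machines are invariant.

When there are no detectable spikes, the best invariant error rate turns out to be $\Phi(-\Delta_*^{1/2}/2)+o(1)$, where
$$\Delta_*=\frac{m\|\mu\|^4}{\operatorname{tr}(\Sigma^2)}+\frac{m\|D\|_F^4}{2\{\operatorname{tr}(\Sigma^2)\}^2}+\sum_{k=0}^\infty\frac{N^k\{\operatorname{tr}(D\Sigma^k)\}^2}{2\{\operatorname{tr}(\Sigma^2)\}^{k+1}}.\tag{1.1}$$
The first term is the information used by DBDA. The term $k=0$ is the difference of radii in the geometric representation. The other terms describe further information about heteroscedasticity, and our lower bound shows that the list is complete.

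Several ingredients have precedents. Sums over cycles of a Gram matrix were used to estimate spectral moments by Li, Nguyen and Woodruff (2014) and Kong and Valiant (2017). Our removal of spikes builds on the cross-data matrix of Yata and Aoshima (2010) and the data transformation of Aoshima and Yata (2019). Gobet (2001) represented scores by Malliavin weights. Yang (2026) used interpolation and repeated integration by parts for sketching lower bounds. Chételat and Wells (2019) found a different infinite sequence of transitions for Wishart matrices.

In Section 2, we give the lower bound, including spikes. In Section 3, we construct a classifier that attains it. In Section 4, we characterize consistency. In Section 5, we show that the exponent in our bound on the number of spikes is sharp. Section 6 contains concluding remarks.

## 2 Lower bound for the error rate

### 2.1 Preliminary

All quantities may depend on $p$, and limits are taken as $p\to\infty$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, and set $\lambda_0=\infty$. We assume:

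**(A-i)** $N\to\infty$, and $n_1/n_2$ is bounded away from $0$ and $\infty$.

**(A-ii)** There are a constant $\epsilon>0$ and integers $0\le r\le N^{1/2-\epsilon}$, $r<p$, such that
$$\lambda_{r+1}\le\rho/g\quad\text{and}\quad\lambda_r\ge g\rho,\tag{2.1}$$
where $\tau=\sum_{j>r}\lambda_j^2$, $\rho=(\tau/N)^{1/2}$ and $g=(r+1)N^\epsilon$.

The number $\rho$ is the scale at which a spike becomes detectable; compare Baik, Ben Arous and Péché (2005). We impose no upper bound on $\lambda_1$, no lower bound on $\lambda_p$, and no further condition on $\mu$ or $D$. The sample size may grow arbitrarily slowly.

**Remark 1.** Suppose that $\lambda_j\asymp p^{\alpha_j}$ for finitely many $j$ and that the other eigenvalues are bounded away from $0$ and $\infty$. If $N\asymp p^\alpha$ with $0<\alpha<1$, then (A-ii) holds unless some $\alpha_j$ equals $(1-\alpha)/2$.

Put $a^{(1)}=n_2/N$ and $a^{(2)}=-n_1/N$, and choose the origin so that $\mu_i=a^{(i)}\mu$. Let $H$ consist of the first $r$ orthonormal eigenvectors of $\Sigma$. Write
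$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r),\qquad P=I-HH^T,\qquad s(x)=\Lambda^{-1/2}H^Tx,\qquad \eta=s(\mu).$$
Under $\pi_i$, the score $s(x)$ has a normal density $f_i$ with mean $a^{(i)}\eta$ and covariance matrix $\Gamma_i$, say. Define $m_*$ by $1/m_*=1/m+\|\eta\|^2/N$, and let
$$\Delta_*=\frac{m_*\|P\mu\|^4}{\tau}+\frac{m\|PDP\|_F^4}{2\tau^2}+\sum_{k=0}^\infty\frac{N^k\{\operatorname{tr}(PD\Sigma^k)\}^2}{2\tau^{k+1}},$$
$$e_*=\frac12\iint\min\{f_1(s)\varphi(z-\Delta_*^{1/2}),\ f_2(s)\varphi(z)\}\,ds\,dz.\tag{2.2}$$
Thus $e_*$ is a Bayes error rate in $r+1$ dimensions. The scores are observed exactly, and the other $p-r$ coordinates are worth one normal observation. For $r=0$ we recover (1.1) and $e_*=\Phi(-\Delta_*^{1/2}/2)$.

Twice the symmetrized Kullback–Leibler divergence of the scores is
$$\Delta_S=\eta^T(\Gamma_1^{-1}+\Gamma_2^{-1})\eta+\|\Gamma_1^{-1/2}(\Gamma_1-\Gamma_2)\Gamma_2^{-1/2}\|_F^2.$$

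**Proposition 2.1.** *Under (A-i) and (A-ii), $e_*\to0$ if and only if $\Delta_S+\Delta_*\to\infty$.*

### 2.2 The lower bound

**Theorem 2.1.** *Assume (A-i) and (A-ii). Every sequence of invariant classifiers satisfies $e\ge e_*-o(1)$. The classifiers may depend on the true parameters.*

**Remark 2.** The proof uses only invariance under rotations about the origin. Any classifier acquires this invariance if the data are first given a Haar-distributed rotation. Hence, for an arbitrary classifier, the bound holds for its error averaged over all rotations of $(\pi_1,\pi_2)$.

## 3 A quadratic classifier attaining the bound

### 3.1 Construction

**Step 1.** From the $i$th sample set aside three blocks of $\lceil n_i/\log N\rceil$ observations. The rest form the main block. A block of size $n$ gives $n-1$ Helmert contrasts. These are independent $N_p(0,\Sigma_i)$ vectors, independent of the block mean.

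Let $Y_1$, $Y_2$ and $Y=(y_1,\dots,y_{N'})$ contain the contrasts of the first, second and main blocks of both classes. Put $a_j=a^{(i)}$ if $y_j$ comes from $\pi_i$. Let $\bar x$ be the overall mean of the main blocks and $\hat\mu$ the difference of their means.

**Step 2.** For each integer $0\le d\le N^{1/2}/\log^2N$, let $U_1$ and $U_2$ contain the first $d$ left and right singular vectors of $Y_1^TY_2$. Set
$$L_1=Y_1U_1,\qquad L_2=Y_2U_2,\qquad J=I-L_2(L_1^TL_2)^{-1}L_1^T,$$
with $J=I$ if $d=0$. The inverse exists almost surely, because (2.1) implies $p\ge N$.

**Step 3.** With $\tilde x=x-\bar x$, form the $2d+1$ linear statistics
$$L_1^T\tilde x,\qquad L_1^TYY^T\tilde x,\qquad\hat\mu^T\tilde x.\tag{3.1}$$
For $0\le k\le\log N$, form the quadratic statistics
$$Q_k(x)=\sum\nolimits^*(\tilde x^TJy_{j_1})(y_{j_1}^TJy_{j_2})\cdots(y_{j_k}^TJ\tilde x),\qquad Q_D(x)=\sum_ja_j(\tilde x^TJy_j)(y_j^TJ\tilde x).\tag{3.2}$$
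Here $\sum^*$ runs over distinct $j_1,\dots,j_k\ge1$, and $Q_0(x)=\tilde x^TJ\tilde x$.

**Step 4.** Let $\mathcal V_d$ be the linear span of (3.2) and of the polynomials of degree at most two in (3.1). A function $h\in\bigcup_d\mathcal V_d$ assigns $x$ to $\pi_1$ when $h(x)>0$. Choose $h$ to minimize the average of the two empirical error rates on the third blocks. Break ties using only the values of the statistics.

We call this rule the *path classifier*. It is quadratic in $x$. It is also invariant, since it uses only inner products of differences of observations.

### 3.2 Optimality

**Theorem 3.1.** *Assume (A-i) and (A-ii). The path classifier satisfies $e=e_*+o(1)$.*

The classifier uses neither $r$ nor $\epsilon$. By Theorem 2.1, knowing both populations up to a common rigid motion gives no asymptotic advantage over it.

**Remark 3.** A mean difference along the spikes helps through the scores. It also lowers the effective sample size for the remaining mean difference from $m$ to $m_*$. Theorem 2.1 shows that this loss is unavoidable.

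## 4 Consistency property

### 4.1 A necessary and sufficient condition

**Corollary 4.1.** *Under (A-i) and (A-ii), the following are equivalent:*

*(i) some invariant classifier is consistent;*

*(ii) the path classifier is consistent;*

*(iii) $\Delta_S+\Delta_*\to\infty$.*

**Corollary 4.2.** *Assume (A-i). Let the eigenvalues of both $\Sigma_i$ be bounded away from $0$ and $\infty$, and let $N\asymp p^\alpha$ with $0<\alpha<1$. Fix an integer $K\ge1$.*

*(i) If $\alpha<2K/(2K+1)$, a consistent invariant classifier exists if and only if*
$$\frac{N\|\mu\|^4}{p}+\frac{N\|D\|_F^4}{p^2}+\sum_{k=0}^K\frac{N^k\{\operatorname{tr}(D\Sigma^k)\}^2}{p^{k+1}}\to\infty.\tag{4.1}$$

*(ii) If $\alpha>2K/(2K+1)$, there are such populations for which the left side of (4.1) tends to zero and the path classifier is consistent.*

### 4.2 Comparisons of the classifiers

Consider the setting of Corollary 4.2. The numbered results quoted in this subsection are those of Aoshima and Yata (2015).

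Put $\Delta=\|\mu\|^2+\|D\|_F^2$. Their Corollary 4.5, for the rule that estimates full covariance matrices, requires $N\Delta^2\gg p^4\log p$. This never holds for HDLSS data. By (4.1), $N\Delta^2\gg p^2$ suffices for the path classifier.

When $\Delta_*$ is bounded, their Theorem 3.1 gives DBDA the error rate obtained by keeping only the first term of (1.1). Thus DBDA is optimal exactly when the sum of the other terms tends to zero.

GQDA is not optimal even for concentric spheres. Take $\mu=0$, $\Sigma_1=(1+\delta)I$ and $\Sigma_2=(1-\delta)I$, with $p^{-1}\ll\delta^2\ll(pN)^{-1/2}$. Their Corollary 4.2 gives $e\to1/2$ for GQDA, whereas (4.1) holds.

## 5 Limit on the number of spikes

With more spikes, the equivalence of (i) and (ii) in Corollary 4.1 fails, whichever classifier replaces the path classifier.

**Theorem 5.1.** *Let $n_1=n_2\to\infty$ and $p\ge N^4$. Let $r$ be even, with $r/N^{1/2}\to\infty$ and $r/N\to0$. There are sets $\mathcal P_N$ of Gaussian pairs, all satisfying (2.1) with this $r$ and $\epsilon=1/4$, such that:*

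*(i) each pair in $\mathcal P_N$ has an invariant classifier of its own, and the errors of these classifiers tend to zero uniformly;*

*(ii) every single classifier has $\sup_{\mathcal P_N}e\ge1/2-o(1)$.*

## 6 Concluding remarks

Under (A-i) and (A-ii), formula (2.2) takes the place of the Bayes error rate in non-sparse HDLSS classification. It identifies all the usable information in the difference of the covariance matrices.

We have not treated non-Gaussian populations, severely unbalanced samples, or eigenvalues inside the window excluded by (2.1). The last restriction excludes $N\asymp p$. The path classifier is designed to prove attainability. If $r$ is bounded and $\epsilon$ is known, $d$ and $k$ may be restricted to fixed ranges, and the computation is polynomial. We make no claim about its performance in small samples.

## Appendix A

This appendix proves the theorems. The lemmas, the proposition and the corollaries are proved in Appendix B. We pass to subsequences freely.

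Put $\kappa=\rho/g$, $\rho'=\rho(\log N)^{1/2}$ and $\beta=\|P\mu\|^2/\rho$. Then $\tau=N\rho^2=Ng^2\kappa^2$. A subscript $(j)$ refers to the class of the $j$th vector.

Since $\Sigma_i\le(N/n_i)\Sigma$, we have $\|\Gamma_i\|=O(1)$, and the matrices $\Psi_i=P\Sigma_iP$ satisfy
$$\|\Psi_i\|=O(\kappa),\qquad\|\Psi_i\|_F^2=O(\tau).\tag{A.1}$$
For any positive semidefinite pair satisfying (A.1), put $\Psi=(n_1\Psi_1+n_2\Psi_2)/N$, $\Psi_{12}=\Psi_1-\Psi_2$ and
$$\theta_D=\Big(\frac m{2\tau^2}\Big)^{1/2}\|\Psi_{12}\|_F^2,\qquad\theta_k=\Big(\frac{N^k}{2\tau^{k+1}}\Big)^{1/2}\operatorname{tr}(\Psi_{12}\Psi^k).$$
Fix an odd integer $K_0>1/\epsilon$, and let $\theta=(\theta_D,\theta_0,\dots,\theta_{K_0})^T$. Also let $\theta_\mu=(m_*/\tau)^{1/2}\|P\mu\|^2$.

The inequality $|\operatorname{tr}(\Psi_{12}\Psi^k)|\le\|\Psi_{12}\|_F\|\Psi\|_F\|\Psi\|^{k-1}$ gives, for fixed $K\ge1$,
$$\sum_{k>K}\theta_k^2=O\{N^{1/2}(N\|\Psi\|^2/\tau)^K\theta_D\}.\tag{A.2}$$
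Hence, for $\Psi_i=P\Sigma_iP$,
$$\Delta_*=\theta_\mu^2+\|\theta\|^2+o(\|\theta\|).\tag{A.3}$$

Call a sequence of populations *regular* if $\Delta_S+\Delta_*=O(1)$. Recall that $n_1\Gamma_1+n_2\Gamma_2=NI$. For a regular sequence, $\|\eta\|$, $\|\Gamma_i^{-1}\|$, $\|\Gamma_1-\Gamma_2\|_F$ and $\beta$ are therefore bounded. Moreover $\|PDP\|_F^2=o(\tau)$, so
$$\operatorname{tr}(\Psi_i\Psi_{i'})/\tau\to1\qquad(i,i'=1,2).\tag{A.4}$$

**Proof of Theorem 2.1.** By Proposition 2.1, we may assume that the sequence is regular and that $\Delta_*\to\sigma^2$. An invariant classifier is a function of the Gram matrix of $x_0$ and the training vectors $x_1,\dots,x_N$. We reveal the coordinates of all these vectors in a slightly tilted spike space.

Let $b=m_*\eta/N$ and $B=H\Lambda^{1/2}+P\mu b^T$. For $x=a^{(i)}\mu+y$ from $\pi_i$, put $s=s(x)$ and
$$s'=(B^TB)^{-1}B^Tx,\qquad x'=x-Bs'.$$
The Gram matrix of the $x_j$ is determined by the $s_j'$ and the Gram matrix of the $x_j'$.

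We have $x=Bs+w$ with $w=(a^{(i)}-b^Ts)P\mu+Py$. Hence
$$s'-s=(B^TB)^{-1}b\,(\mu^Tw),\qquad E(\mu^Tw)^2=O(\rho^2).$$
Since $B^TB\ge\Lambda\ge g\rho I$, the means of $s'$ and $s$ differ by $O(1/g)$. Their covariance matrices differ by a matrix of rank at most two and norm $O(1/g)$. So the density $f_i'$ of $s'$ satisfies $\int|f_i'-f_i|\to0$.

Next,
$$x'=(a^{(i)}-b^Ts')P\mu+Py+\omega,\qquad\omega=H\Lambda^{1/2}(s-s').$$
The vector $\omega$ lies on a fixed line, and $E\|\omega\|^2=O(\rho^2/\lambda_r)=O(\kappa)$. Regress $Py+\omega$ on $s'$. Given $s'$, we find that
$$x'\sim N_p\big((a^{(i)}-b^Ts')P\mu+d_i(s'),\ \Psi_i\big),\qquad\|d_i(s')\|^2\le C\kappa(1+\|s'\|^2).$$
Here $\Psi_i-P\Sigma_iP$ has rank at most $r+2$ and norm $O(\kappa)$. This perturbation changes the trace of a product of $k+1$ covariance matrices by $O\{(r+1)\kappa^{k+1}\}$. It therefore preserves (A.1) and (A.4), and changes $\theta$ by $o(1)$.

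By the choice of $b$,
$$\sum_{j=1}^NE(a_j-b^Ts_j)^2=m(1-b^T\eta)^2+N\|b\|^2=m_*.$$
Thus, on sets of training scores whose probability tends to one,
$$\sum_{j=1}^N(a_j-b^Ts_j')^2=m_*\{1+o(1)\},\qquad\sum_{j=1}^N\|s_j'\|^2\le(r+1)N^{1+\epsilon/2}.$$
For fixed $M$, also require $|b^Ts_0'|\le M$ and $\|s_0'\|^2\le(r+1)N^{\epsilon/2}$. This fails with probability $O(M^{-2})+o(1)$.

On these sets, $\|d_i(s_0')\|^2=o(\rho)$ and $\sum_j\|d_{(j)}(s_j')\|^2=o(N\rho)$. Let $\nu_j$ be the conditional mean of $x_j'$, and let $\nu$ be the difference of the two conditional means of $x_0'$. Then $\tau^{-1}\sum_{j\ge1}(\nu^T\nu_j)^2=\theta_\mu^2+o(1)$.

By (A.3), Lemma B.4 applies along every sequence of scores in these sets, and hence uniformly. Use it with weight $f_1'/(f_1'+f_2')$, and integrate against $(f_1'+f_2')/2$. We obtain
$$e\ge\frac12\iint\min\{f_1'(s)\varphi(z-\sigma),f_2'(s)\varphi(z)\}\,ds\,dz-O(M^{-2})-o(1).$$
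The first term is $e_*+o(1)$. Letting $M\to\infty$ completes the proof. ∎

**Proof of Theorem 3.1.** Let $\mathcal F$ be generated by the first, second and main blocks. Given $\mathcal F$, there are at most $N$ spaces $\mathcal V_d$, each of dimension $O(N/\log^4N)$. The third blocks have size of order $N/\log N$. By the Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi, 1996, Chapters 12–13), the empirical errors are uniformly within $o_P(1)$ of the conditional errors.

It therefore suffices to find a rule in $\mathcal V_r$ with error at most $e_*+o(1)$. Its coefficients may depend on $\mathcal F$ and on the parameters. We use $\hat s$ and $T_\mu$ from Lemma B.5, and $T$ from Lemma B.6.

First suppose that $\|\eta\|^2+\beta\to\infty$. If $\beta\le\|\eta\|^2$, then $\hat s(x_0)=s(x_0)+o_P(\|\eta\|)$, and thresholding $\eta^T\hat s$ is consistent. If $\beta>\|\eta\|^2$, then $\theta_\mu\asymp\beta/(1+\|\eta\|)\ge c\beta^{1/2}$, and thresholding $T_\mu$ is consistent.

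Now let $\|\eta\|^2+\beta=O(1)$, so that $\hat s(x_0)=s(x_0)+o_P(1)$. If $\Delta_S\to\infty$, apply to $\hat s$ the quadratic rules in the proof of Proposition 2.1. If $\Delta_*\to\infty$, then $\|\theta\|\to\infty$ by (A.3), and thresholding $\theta^TT$ is consistent.

It remains to treat regular sequences. The function $\ell=\log(f_1/f_2)$ has the form $s^TAs+c^Ts+c_0$, with $\|A\|_F+\|c\|=O(1)$. Under each class, $\ell(s(x_0))$ has bounded mean and variance, and $\ell(\hat s(x_0))=\ell(s(x_0))+o_P(1)$. Take
$$h(x)=\ell(\hat s(x))+\theta_\mu T_\mu\{x-(\mu_1+\mu_2)/2\}+\theta^TT(x).$$
For $x_0=\mu_i+y_0$, Lemmas B.5 and B.6 and (A.3) give
$$h(x_0)=\ell(s(x_0))+(-1)^{i+1}\Delta_*/2+\{\theta_\mu T_\mu(y_0)+\theta^TZ\}+o_P(1).$$
By Lemma B.2, the term in braces is asymptotically $N(0,\Delta_*)$.

Write $y_0=\Sigma_i^{1/2}z_0$, and let $\Pi$ project onto the column space of $\Sigma_i^{1/2}H$. Then $s(x_0)$ depends only on $\Pi z_0$. In the braces, replace $z_0$ by $(I-\Pi)z_0$ and recenter. The linear term changes by $o_P(1)$, by Lemma B.5(ii). So does $Z$, by (B.2) and the bound $\|\Pi\Sigma_i^{1/2}P\Sigma_{i'}^{1/2}\|_F^2=O(r\kappa^2)=o(\tau)$. Hence the term in braces is asymptotically independent of $s(x_0)$.

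Along subsequences, $h(x_0)$ thus has the same limit law under each class as the log-likelihood ratio of the problem (2.2). Thresholding that ratio at $\delta>0$ gives error at most $e_*+\{\exp(\delta)-1\}/2$. Let $\delta\downarrow0$ through continuity points of the limit laws. This proves $e\le e_*+o(1)$, and Theorem 2.1 gives the reverse inequality. ∎

**Proof of Theorem 5.1.** Let $d=r/2$, and choose $L\to\infty$ with $NL^2/d^2\to0$. Give a $d\times d$ matrix $B$ the prior under which its entries are independent $N(0,\delta^2)$, where $\delta^2=L/d^2$. The set
$$\mathcal B=\{\|B\|_F^2\ge L/2,\ \|B\|^2\le9L/d\}$$
has prior probability tending to one.

Let $u,u'\in\mathbb R^d$ and $z\in\mathbb R^{p-r}$ be independent and standard normal. Under $\pi_i$, put
$$s=(u,\ (-1)^{i+1}Bu+u'),\qquad x=G_t(s,z),\qquad G_t=\operatorname{diag}(t^r,\dots,t,1,\dots,1).$$
Then $\lambda_r\ge t^2$ and $\lambda_{r+1}=1$, so (2.1) holds for large $t$. We shall choose $t$ independently of $B$.

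For (ii), the rows of $B$ are independent and normal under the posterior. Their common covariance matrix is $V=(\delta^{-2}I+\sum_ju_ju_j^T)^{-1}$. The posterior mean $\hat B$ satisfies
$$E\|\hat B\|_F^2=d\,E\operatorname{tr}(\delta^2I-V)\le Nd^2\delta^4\to0.$$
Given the training data and $u_0$, the second half of $s_0$ is $N(\pm\hat Bu_0,(1+u_0^TVu_0)I)$, with the sign given by the class. Since $E\|\hat Bu_0\|^2\to0$, the Bayes risk tends to $1/2$. So (ii) holds for any set of matrices $B$ whose prior probability tends to one.

For (i), compute the first $r$ standardized principal components from the pooled sample covariance matrix of half the data. In terms of $(s,z)$, their coefficient vectors are $w_k=G_t\hat h_k/\hat\lambda_k^{1/2}$, where $(\hat\lambda_k,\hat h_k)$ are the sample eigenpairs. The $w_k$ are orthonormal for the sample covariance matrix of $(s,z)$.

Let $\hat\Gamma=RR^T$ be the Cholesky factorization of the sample covariance matrix of $s$. Interlacing gives $\hat\lambda_k\ge(G_t)_{kk}^2\lambda_{\min}(\hat\Gamma)$. Hence, as $t\to\infty$, the coordinates of $w_k$ after the $k$th vanish. The centered components therefore converge, up to signs, to $R^{-1}(s-\bar s)$.

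Uniformly on $\mathcal B$, Lemma B.1 gives $\|\hat\Gamma-I\|=o_P(1)$, and $\|\bar s\|=o_P(1)$. Since $R_{kk}^2\ge\lambda_{\min}(\hat\Gamma)$,
$$\|R-I\|_F^2=\operatorname{tr}\hat\Gamma-2\operatorname{tr}R+r=o_P(r).$$
Let $A=\left(\begin{smallmatrix}0&B^T\\B&0\end{smallmatrix}\right)$. As $\|A\|^2\le9L/d$, we get $\|R^{-T}AR^{-1}-A\|_F=o_P(L^{1/2})$. The two covariance matrices of $s$ differ by $2A$. So the quadratic form $A$ in $R^{-1}(s-\bar s)$ has class means separated by order $L$, and standard deviations $O_P(L^{1/2})$.

Choose the $r$ signs and a threshold by minimizing the error on the other half of the data. The excess error is $O\{((r+\log N)/N)^{1/2}\}$. This rule is invariant. For each $B\in\mathcal B$, the upper limit of its error as $t\to\infty$ is at most a common $\varepsilon_N\downarrow0$. A single large $t$ thus gives error at most $2\varepsilon_N$ on a subset of $\mathcal B$ whose prior probability tends to one. This subset defines $\mathcal P_N$. ∎

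## Appendix B

**Lemma B.1.** *Let $G$ be a centered Gaussian matrix with $n$ columns. Suppose that, for every unit vector $u$, the covariance matrix of $Gu$ has norm at most $v$ and trace at most $t$. Then the $L^q$ norm of $\|G^TG-EG^TG\|$ is at most $C_q\{(nvt)^{1/2}+nv\}$.*

*Proof.* The variable $\|Gu\|^2$ deviates from its mean by more than $2(vtx)^{1/2}+2vx$ with probability at most $2\exp(-x)$ (Laurent and Massart, 2000, Lemma 1). Take a union bound over a $1/4$-net of at most $9^n$ points, and integrate. ∎

In Lemmas B.2–B.4, the pair $\Psi_1,\Psi_2$ satisfies (A.1), and $y_j=\Psi_{(j)}^{1/2}z_j$ with independent standard normal $z_j$. Among the indices $j\ge1$, a number $n_i\{1+o(1)\}$ have $\Psi_{(j)}=\Psi_i$ and $a_j=a^{(i)}$. The matrix $\Psi_{(0)}$ is a convex combination of $\Psi_1$ and $\Psi_2$. Thus $\Psi_{(j)}=\Psi+a_j\Psi_{12}$ for all $j\ge0$, with $|a_j|\le1$.

Expanding $\gamma_{j_1\dots j_k}=\operatorname{tr}(\Psi_{12}\Psi_{(j_1)}\cdots\Psi_{(j_k)})$ gives
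$$\begin{aligned}\gamma_j&=\operatorname{tr}(\Psi_{12}\Psi)+a_j\|\Psi_{12}\|_F^2,\\ \gamma_{j_1\dots j_k}&=\operatorname{tr}(\Psi_{12}\Psi^k)+O(\kappa^{k-1}\|\Psi_{12}\|_F^2)=(2\tau^{k+1}/N^k)^{1/2}\{\theta_k+O(\theta_D/g)\}\quad(k\ge2).\end{aligned}\tag{B.1}$$

Put $\xi_j=y_jy_j^T-\Psi_{(j)}$ and $Z=(Z_D,Z_0,\dots,Z_{K_0})^T$, where
$$Z_D=\frac{\sum_{j\ge1}a_j\operatorname{tr}(\xi_0\xi_j)}{(2m\tau^2)^{1/2}},\qquad Z_k=\frac{\sum^*\operatorname{tr}(\xi_0\xi_{j_1}\cdots\xi_{j_k})}{(2N^k\tau^{k+1})^{1/2}}.$$

We shall use one moment inequality repeatedly. Suppose that independent random matrices $\Xi_0,\dots,\Xi_l$ satisfy $E\{\operatorname{tr}(\Xi_tA)\}^2\le2\|A\|_F^2$ for all $A$. An example is $\zeta_j=z_jz_j^T-I$. Then
$$E\{\operatorname{tr}(\Xi_0A_0\cdots\Xi_lA_l)\}^2\le2^{l+1}\prod_t\|A_t\|_F^2.\tag{B.2}$$
Indeed, the trace is the inner product of $\bigotimes_t\Xi_t$ with a rearrangement of $\bigotimes_tA_t$, and second-moment operators tensorize.

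**Lemma B.2.** *The vector $Z$ is bounded in $L^2$. Assume further (A.4) and $\|\theta\|=O(1)$. Let $y_0$ be independent of $(u,y_1,y_2,\dots)$, and suppose that $u^T\Psi_{(0)}u+\|\theta\|^2\to\sigma^2$ in probability. Then $u^Ty_0+\theta^TZ\Rightarrow N(0,\sigma^2)$.*

*Proof.* Cycles with different index sets are uncorrelated, so (B.2) gives the first claim.

For two cycles on the same index set, apply
$$E(\xi_j)_{ab}(\xi_j)_{cd}=(\Psi_{(j)})_{ac}(\Psi_{(j)})_{bd}+(\Psi_{(j)})_{ad}(\Psi_{(j)})_{bc}.$$
Each pairing gives a product of traces of even length, with $2k+2$ covariance matrices in total. A trace of length $2l\ge4$ is $O(\tau\kappa^{2l-2})=o(\tau^l)$. All traces have length two exactly when the cycles are matched edge by edge, in either of two orientations. Hence $EZ_k^2\to1$. Since $\sum_{j\ge1}a_j=o(N)$ and $\sum_{j\ge1}a_j^2\sim m$, we get $EZZ^T\to I$.

The variable $Z_k$ is a multiple Wiener integral of order $2k+2$ in the array $(z_j)$. We use the multivariate fourth moment theorem (Nourdin and Peccati, 2012, Theorems 5.2.7 and 6.2.3). It states that a vector of multiple integrals of fixed orders is asymptotically normal if its covariances converge and all nontrivial self-contractions of its kernels tend to zero. The kernels here have bounded norms. So it suffices to show that the unsymmetrized kernel has operator norm $o(1)$ for every split of its arguments into two nonempty groups.

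Fix the classes $i_1,\dots,i_k$ of the indices. Dropping the requirement that the indices be distinct changes the normalized kernel by $O(N^{-1/2})$. Up to normalization, the kernel then becomes the tensor product of two unit vectors and the matrices
$$\Psi_{(0)}^{1/2}\Psi_{i_1}^{1/2},\quad E_{i_1},\quad\Psi_{i_1}^{1/2}\Psi_{i_2}^{1/2},\quad\dots,\quad E_{i_k},\quad\Psi_{i_k}^{1/2}\Psi_{(0)}^{1/2}.$$
Here $E_i$ is the identity on the sample indices of class $i$.

These matrices link the $2k+2$ arguments in a chain, so every split cuts a link. A cut link contributes its operator norm, and an uncut link its Frobenius norm. A cut therefore gains a factor $O(\kappa\tau^{-1/2}+N^{-1/2})$. The same argument covers $Z_D$, and so $Z\Rightarrow N(0,I)$. Moments converge by hypercontractivity.

Write $\theta^TZ=z_0^TBz_0-\operatorname{tr}B$, with $B$ symmetric and independent of $z_0$. Put $V=2\operatorname{tr}B^2$. The second and fourth moments of $\theta^TZ$ are $EV$ and $E(3V^2+48\operatorname{tr}B^4)$. Their convergence to normal moments forces $V-\|\theta\|^2\to0$ and $\|B\|\to0$ in probability. After diagonalizing $B$, we see that the conditional characteristic function of $u^Ty_0+\theta^TZ$ converges to that of $N(0,\sigma^2)$. ∎

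In the next two lemmas, assume (A.4). Let $x_j=\nu_j+y_j$ for $0\le j\le N$, with $\sum_j\|\nu_j\|^2=O(N\rho)$. Put $X=(x_0,\dots,x_N)$ and $\mathbf z=(z_0,\dots,z_N)$.

For a function of a symmetric matrix, let $\partial_{jl}$ be the derivative in the direction $e_je_l^T+e_le_j^T$. With $\nabla_j$ the gradient in $x_j$, we then have
$$\nabla_j\{\phi(X^TX)\}=\sum_lx_l\,\partial_{jl}\phi.\tag{B.3}$$

For an array $C(\mathbf z)$, write $C=O^*(c)$ if, for each fixed $l\ge0$ and $q\ge2$, the derivative $\nabla^lC[\mathbf z^1,\dots,\mathbf z^l]$ has $L^q$ norm $O(c)$. Here the $\mathbf z^t$ are independent copies of $\mathbf z$. Arrays carry the Euclidean norm, except that matrices acting as multipliers carry the operator norm. Define $o^*$ likewise. We use three facts.

1. These bounds multiply under products, by the Leibniz rule and Hölder's inequality.
2. For Euclidean norms, hypercontractivity shows that they are equivalent to bounds on the Gaussian Sobolev norms $\mathbb D^{l,q}$. For polynomials of bounded degree, they follow from the $L^2$ bound.
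3. Let $\delta_{ja}=z_{ja}-\partial/\partial z_{ja}$. The divergence $\delta(u)=\sum_{j,a}\delta_{ja}u_{ja}$ is the adjoint of the gradient. For Hilbert-valued functions, it maps $\mathbb D^{l+1,q}$ to $\mathbb D^{l,q}$ with a norm bounded independently of the dimensions (Meyer's inequalities; Nualart, 2006, Section 1.5). So it preserves $O^*$ and $o^*$.

**Lemma B.3.** *Fix $k$, and let $C=O^*(c)$ be an array indexed by $k$ pairs $(j_t,l_t)$. There is $h=O^*(c\tau^{-k/2})$ such that, for every smooth compactly supported $\phi$,*
$$E\sum C_{j_1l_1\dots j_kl_k}\partial_{j_1l_1}\cdots\partial_{j_kl_k}\phi=E(\phi h).$$
*If $C$ is deterministic, then*
$$h=\tau^{-k}\sum C_{j_1l_1\dots j_kl_k}:\!\prod_ty_{j_t}^Ty_{l_t}\!:\ +\ o^*(c\tau^{-k/2}),$$
*where the colons denote the Wick product, that is, the projection on the Wiener chaos of order $2k$.*

*Proof.* Let $X_0=(y_0,\dots,y_N)$ and $M_j=X^T\Psi_{(j)}X$. There are at most three distinct matrices $M_j$. We have $\|\Psi_{(j)}^{1/2}(X-X_0)\|^2=O(\tau/g)$. Lemma B.1, with polarization for the derivatives, gives
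$$\Psi_{(j)}^{1/2}X=O^*(\tau^{1/2}),\qquad M_j=\tau\{I+o(1)\}+O^*(\tau g^{-1/2}),\tag{B.4}$$
where the $o(1)$ is deterministic. Hence $\|M_j^{-1}\|\le2/\tau$ outside an event whose probability is smaller than every power of $1/N$.

To control that event, note that $(M_j^{-1})_{ll}=d_l^{-2}$, where $d_l$ is the distance of $\Psi_{(j)}^{1/2}x_l$ from the span of the other columns. Given those columns, $d_l$ is the norm of a Gaussian vector. Its covariance matrix $V$ satisfies $\|V\|\le v=O(\kappa^2)$ and $\operatorname{tr}V\ge\tau\{1-o(1)\}-Nv\ge\tau/2$. By concavity of the logarithm,
$$E\exp(-td_l^2)\le E\det(I+2tV)^{-1/2}\le(1+2tv)^{-\tau/(4v)}.$$
Integration against $t^{q-1}$ gives $Ed_l^{-2q}=O(\tau^{-q})$. So $\|M_j^{-1}\|$ is $O(N/\tau)$ in every $L^q$. Hölder's inequality on the exceptional event improves this to $O(1/\tau)$.

Differentiating the inverse now gives $M_j^{-1}=O^*(\tau^{-1})$; Sobolev regularity follows by approximating with $(M_j+tI)^{-1}$. By (B.4),
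$$\Psi_{(j)}^{1/2}XM_j^{-1}=\tau^{-1}\Psi_{(j)}^{1/2}X_0+o^*(\tau^{-1/2}).\tag{B.5}$$

Single out the first pair of indices of $C$, and treat the others as a Hilbert-space coordinate. Define
$$u_j=\Psi_{(j)}^{1/2}XM_j^{-1}(C_{jl})_l,\qquad\mathcal HC=\delta(u).$$
By (B.3) and adjointness, $E\sum_{j,l}C_{jl}\partial_{jl}\psi=E(\psi\,\mathcal HC)$ for smooth compactly supported $\psi$. Also $\mathcal HC=O^*(c\tau^{-1/2})$. So $h=\mathcal H^kC$ proves the first claim.

For the second claim, insert (B.5) and write $z_{lb}=\delta_{lb}+\partial/\partial z_{lb}$. With $K_{jl}=\Psi_{(j)}^{1/2}\Psi_{(l)}^{1/2}$, we get
$$\mathcal HC=\tau^{-1}\sum_{j,l,a,b}(K_{jl})_{ab}\delta_{ja}\delta_{lb}C_{jl}+\tau^{-1}\delta(u')+o^*(c\tau^{-1/2}),\qquad u_j'=\sum_lK_{jl}\nabla_{z_l}C_{jl}.$$
The array $u'$ is the image of $\nabla C$ under a deterministic map of norm $O(N^{1/2}\kappa)=o(\tau^{1/2})$. The middle term is therefore also $o^*(c\tau^{-1/2})$. Iterate this formula $k$ times. A product of operators $\delta_{ja}$ applied to $1$ is the Wick product of the corresponding $z_{ja}$, which gives the claim. ∎

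**Lemma B.4.** *Under hypothesis $i$, let $x_0\sim N_p(\nu^{(i)},\Psi_i)$ with $\|\nu^{(i)}\|^2=O(\rho)$. Put $\nu=\nu^{(1)}-\nu^{(2)}$, and suppose that*
$$\tau^{-1}\sum_{j\ge1}(\nu^T\nu_j)^2+\|\theta\|^2\to\sigma^2<\infty.$$
*Then, uniformly in tests $\phi(X^TX)\in[0,1]$ and weights $w\in[0,1]$,*
$$wE_1(1-\phi)+(1-w)E_2\phi\ge\int\min\{w\varphi(z-\sigma),(1-w)\varphi(z)\}\,dz-o(1).$$

*Proof.* By approximation in $L^1$, we may take $\phi$ smooth and compactly supported. For $t\in[0,1]$, give $x_0$ mean $\nu_0=\nu^{(2)}+t\nu$ and covariance matrix $\Psi_{(0)}=\Psi_2+t\Psi_{12}$. The function $F(t)=E\phi$ satisfies
$$F'(t)=E(\nu^T\nabla_0\phi)+\tfrac12E(\nabla_0^T\Psi_{12}\nabla_0\phi).\tag{B.6}$$
Call a term with $k$ derivatives $\partial$ *negligible* if its array is $o^*(\tau^{k/2})$. By Lemma B.3, such a term equals $E(\phi h)$ with $h\to0$ in $L^2$. All estimates below hold along every sequence of values of $t$.

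*The mean term.* By (B.3), the first term of (B.6) is $\sum_jE\{(\nu^T\nu_j+\nu^Ty_j)\partial_{0j}\phi\}$. We have $E\sum_j(\nu^Ty_j)^2=O(N\kappa\rho)=o(\tau)$ and $(\nu^T\nu_0)^2=o(\tau)$. So only the coefficients $\nu^T\nu_j$ with $j\ge1$ matter.

*The covariance term.* For a deterministic matrix $A$, (B.3) gives
$$\begin{aligned}E(\nabla_j^TA\nabla_{j'}\psi)={}&\operatorname{tr}(A)E\partial_{jj'}\psi+\sum_l\operatorname{tr}(A\Psi_{(l)})E\partial_{jl}\partial_{j'l}\psi\\&+\sum_{l,l'}E\{(x_l^TAx_{l'}-y_l^TAy_{l'})\partial_{jl}\partial_{j'l'}\psi\}\\&+\sum_{l,l'}E\{(y_l^TAy_{l'}-Ey_l^TAy_{l'})\partial_{jl}\partial_{j'l'}\psi\}.\end{aligned}\tag{B.7}$$
By Gaussian integration by parts, each summand of the last line equals
$$E\{\nabla_l^T\Psi_{(l)}A\Psi_{(l')}\nabla_{l'}(\partial_{jl}\partial_{j'l'}\psi)\}.$$
This again has the form of the left side. Starting from (B.6), apply (B.7) a total of $(K_0+1)/2$ times.

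At the $n$th application there are $2n-2$ earlier summation indices. Also $\|A\|=O(\kappa^{2n-1})$ and $\|A\|_F^2=O(\tau\kappa^{4n-4})$. Different index tuples label different entries of the coefficient array. The second line of (B.7) thus contributes a term with $2n$ derivatives whose array has mean square norm
$$O\{N^{2n-2}\kappa^{4n-2}(N\rho)^2\}=O(\tau^{2n}g^{2-4n}).$$
At the final application, the array of the last line has mean square norm
$$O(N^{2n}\kappa^{4n-2}\tau)=O(\tau^{2n}Ng^{-2K_0}).$$
These arrays are polynomials of degree at most two, so all these terms are negligible. What remains is the sum over closed walks
$$\frac12\sum_{k=0}^{K_0}\ \sum_{j_1,\dots,j_k=0}^N\gamma_{j_1\dots j_k}E(\partial_{0j_1}\partial_{j_1j_2}\cdots\partial_{j_k0}\phi).$$

By (B.1), each squared coefficient is $O(\tau^{k+1}/N^k)$. The $O(N^{k-1})$ tuples with a repeated or zero index are therefore negligible. For the other tuples, the Wick product in Lemma B.3 is $\operatorname{tr}(\xi_0\xi_{j_1}\cdots\xi_{j_k})$. Using (B.1) again, we obtain $F'(t)=E(\phi h_t)$, where $h_t$ does not depend on $\phi$ and
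$$h_t=\tau^{-1}\sum_{j\ge1}(\nu^T\nu_j)y_j^Ty_0+\theta^TZ+o_{L^2}(1).$$

*The differential inequality.* Lemmas B.1 and B.2 give $h_t\Rightarrow N(0,\sigma^2)$. Since $h_t$ is bounded in $L^2$, its Wasserstein-1 distance from that law tends to zero, uniformly in $t$. By coupling and the Neyman–Pearson lemma,
$$F'(t)\le\sigma\varphi\{\Phi^{-1}(F(t))\}+o(1).$$
Hence $\{\Phi^{-1}(F)\}'\le\sigma+o(1)$ while $F$ lies in a fixed compact subinterval of $(0,1)$. Every limit point $(F_0,F_1)$ of $(F(0),F(1))$ thus satisfies $F_1\le\Phi\{\Phi^{-1}(F_0)+\sigma\}$. This is the power bound for testing $N(0,1)$ against $N(\sigma,1)$, and the assertion follows. ∎

We return to the notation of Section 3, with $d=r$. Linear maps are identified with their matrices.

**Lemma B.5.** *There are $\mathcal F$-measurable linear maps $\hat s$ and $T_\mu$, both affine functions of (3.1), with the following properties.*

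*(i) $\|(\hat s-s)\Sigma^{1/2}\|_F=o_P(1)$ and $\|\hat s(\mu)-\eta\|=o_P(\beta^{1/2})$.*

*(ii) $T_\mu(\mu)=\theta_\mu+o_P(\beta^{1/2})$ and $\|T_\mu\Sigma_i^{1/2}\|=O_P(1)+o_P(\beta^{1/2})$. For regular sequences, $\|T_\mu\Sigma_i^{1/2}\|=1+o_P(1)$, and $\|T_\mu\Sigma_i^{1/2}\Pi\|=o_P(1)$ for every deterministic orthogonal projection $\Pi$ of rank $r$.*

*Moreover:*

*(iii) If $\|\eta\|+\beta=O(1)$, then $\|R^T(J-P)R'\|=O_P(\rho')$ for $R,R'\in\{\Sigma^{1/2},\Sigma_1^{1/2},\Sigma_2^{1/2},\mu\}$.*

*Proof.* For $b=1,2$, write $Y_b=H\Lambda^{1/2}F_b^T+W_b$ with $W_b=PY_b$. These matrices have $n'\asymp N/\log N$ columns. Lemma B.1, applied conditionally on $W_2$ for the last bound, gives
$$\|F_b^TF_b/n'-I\|=o_P(1),\qquad\|\Sigma^{1/2}W_b\|^2=O_P(\tau),\qquad\|W_1^TW_2\|=O_P(n'\rho').$$
Also $\|W_b^T\mu\|^2=O_P(n'\kappa\rho\beta)$.

Now $Y_1^TY_2=F_1\Lambda F_2^T+W_1^TW_2$ and $\rho'=o(\lambda_r)$. The $r$th singular value is therefore at least $n'\lambda_r\{1-o_P(1)\}$. By the singular vector equations, the component of $U_b$ orthogonal to the columns of $F_b$ has norm $o_P(1)$. Thus $A_b=U_b(F_b^TU_b)^{-1}$ has norm $O_P(n'^{-1/2})$.

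The matrices $\tilde L_b=Y_bA_b=H\Lambda^{1/2}+W_bA_b$ have the same column spaces as the $L_b$, and they define the same $J$. Put $\hat s=\Lambda^{-1}\tilde L_1^T$, so that $\hat s-s=\Lambda^{-1}A_1^TW_1^T$. The two norms in (i) are then $O_P\{(r\log N)^{1/2}/g\}$ and $O_P(\beta^{1/2}g^{-3/2})$.

For (iii), we have $\tilde L_1^T\tilde L_2=\Lambda+\Theta$ with $\|\Theta\|=O_P(\rho')$. Also $\tilde L_b^TR=\Lambda s(R)+O_P(\rho')$ in operator norm, and $\|s(R)\|=O(1)$. The matrices $\Lambda(\Lambda+\Theta)^{-1}$ and $(\Lambda+\Theta)^{-1}\Lambda$ are $O_P(1)$, and
$$\Lambda(\Lambda+\Theta)^{-1}\Lambda-\Lambda=-\Lambda(\Lambda+\Theta)^{-1}\Theta.$$
Hence
$$R^T(I-J)R'=s(R)^T\Lambda s(R')+O_P(\rho')=R^T(I-P)R'+O_P(\rho').$$

For (ii), let $F$ and $\hat F$ have rows $s(y_j)^T$ and $\hat s(y_j)^T$. Then $\|F^TF/N-I\|=o_P(1)$, and $\|\hat F-F\|_F^2=o_P(N)$ by (i). Define
$$v=\hat\mu-Y\hat F(F^T\hat F)^{-1}s(\hat\mu),\qquad T_\mu(x)=(m_*/\tau)^{1/2}v^Tx.$$
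This is an affine function of (3.1), and $s(v)=0$ exactly. So $v=Pv=P\mu+Wc$ for a random vector $c$. Here $W$ consists of $PY$ and the two projected errors of the main-block means, each rescaled to have covariance matrix $P\Sigma_iP$. Since $s(\hat\mu)=\eta+o_P(1)$,
$$\|c\|^2=(1/m+\|\eta\|^2/N)\{1+o_P(1)\}=m_*^{-1}\{1+o_P(1)\}.$$

By Lemma B.1, $\|W^T\Sigma_iW\|=O_P(\tau)$. For regular sequences, $W^T\Sigma_iW=\tau\{I+o_P(1)\}$. Finally,
$$\|W^T\mu\|^2=O_P(\tau\beta/g),\qquad N\|\Sigma_i^{1/2}P\mu\|^2=O(\tau\beta/g),\qquad\|\Pi\Sigma_i^{1/2}W\|_F^2=O_P(\tau r/g^2).$$
These bounds prove (ii). ∎

**Lemma B.6.** *Suppose that $\|\eta\|+\beta=O(1)$. Divide $Q_D,Q_0,\dots,Q_{K_0}$ by the denominators of $Z_D,Z_0,\dots,Z_{K_0}$. After subtraction of an $\mathcal F$-measurable vector, the resulting statistic $T$ satisfies*
$$T(x_0)=(-1)^{i+1}\theta/2+Z+o_P(1+\|\theta\|)\qquad\text{for }x_0=\mu_i+y_0\in\pi_i.$$
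*Here $\Psi_i=P\Sigma_iP$, and $Z$ is formed from the vectors $Py_j$.*

*Proof.* Condition on $Y_1$ and $Y_2$, on an event where the bounds of Lemma B.5(iii) hold with a large fixed constant. Write $Q_k(x)=q(\tilde x,\tilde x)$ with $q$ bilinear. Put $u_i=\mu_i-\bar x$, which is independent of the contrasts. Then
$$Q_k(x_0)=q(y_0,y_0)+q(y_0,u_i)+q(u_i,y_0)+q(u_i,u_i),$$
$$q(u_1,u_1)-q(u_2,u_2)=q(\mu,u_1)+q(u_2,\mu).$$
We subtract $q(u_2,u_2)$. Apart from $q(y_0,y_0)$, every remaining term has independent arguments.

Write each vector as $Rz$ with $Ezz^T=I$. For $y_j$ take $R=\Sigma_{(j)}^{1/2}$, and for $\mu$ take $R=\mu$. For $u_i$ take $R=(Eu_i,\operatorname{Var}(\bar x)^{1/2})$. Here $Eu_i$ is a bounded multiple of $\mu$, and $\operatorname{Var}(\bar x)\le C\Sigma/N$.

Each factor in (3.2) then carries an *edge matrix* $R^TJR'$, which we split into $R^TPR'$ and $R^T(J-P)R'$. All these matrices have norm $O(\rho')$ and squared Frobenius norm $O(\tau)$. Call one *light* if its squared Frobenius norm is $O\{(r+1)\rho'^2\}$. Edges containing $J-P$ are light, because that matrix has rank at most $2r$. Edges adjacent to $\mu$ or $u_i$ are also light. Every other edge has norm $O(\kappa)$.

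Fix the classes of $j_1,\dots,j_k$, and expand $z_jz_j^T=I+\zeta_j$. A term with $l$ centered training factors is $O(N^{k-l})$ times a sum, over distinct indices, of
$$\operatorname{tr}(\Xi A_0\zeta_{j_1}A_1\cdots\zeta_{j_l}A_l).$$
The $A_t$ are products of consecutive edge matrices. For $q(y_0,y_0)$, the matrix $\Xi$ is $\zeta_0$ or $I$. For the other terms, it is $z'z^T$ with independent factors.

If $\Xi\ne I$, then (B.2) and orthogonality bound the second moment of the term by
$$CN^{2k-l}\prod_{t=0}^l\|A_t\|_F^2=O\{N^k\tau^{k+1}(\log N)^{k-l}\}.$$
A light edge improves this by a factor $O\{(r+1)\log N/N\}$. Without a light edge, $(\log N)^{k-l}$ may be replaced by $g^{-2(k-l)}$. After normalization, the only surviving term has $\Xi=\zeta_0$, $l=k$ and $P$ on every edge. This term is $Z_k$.

If $\Xi=I$ and $l\ge1$, then $A_l$ and $A_0$ merge. One factor $\tau$ becomes $\rho'^2$, so the term is negligible.

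If $\Xi=I$ and $l=0$, replacing $J$ by $P$ changes the sum by $O(N^kr\rho'^{k+1})$. After normalization, this is $O\{rN^{-1/2}(\log N)^{(k+1)/2}\}=o(1)$. The resulting constants differ between the classes by $\sum^*\gamma_{j_1\dots j_k}$. By (B.1) and $\sum_ja_j=o(N)$, the normalized difference is $\theta_k+o(\|\theta\|)$. We subtract the midpoint of the two constants.

The statistic $Q_D$ is the case $k=1$ with bounded class weights. By (B.1), its normalized difference is $\sum_ja_j\gamma_j/(2m\tau^2)^{1/2}=\theta_D+o(\|\theta\|)$. ∎

**Proof of Proposition 2.1.** The Kullback–Leibler divergence in the problem (2.2) is at most $(\Delta_S+\Delta_*)/2$. The Bretagnolle–Huber inequality therefore gives $e_*\ge\exp\{-(\Delta_S+\Delta_*)/2\}/4$.

Conversely, $e_*\le\Phi(-\Delta_*^{1/2}/2)$. If $\Delta_S\to\infty$, then along subsequences one of the following holds.

(a) $\|\eta\|\to\infty$. Then thresholding $\eta^Ts$ is consistent.

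(b) $\|\eta\|=O(1)$ and $\|A\|_F\to\infty$, where $A=\Gamma_1-\Gamma_2$. The class means of $s^TAs$ differ by $\|A\|_F^2+O(1)$, and its standard deviations are $O(\|A\|_F)$.

(c) $u^T\Gamma_iu\to0$ for some $i$ and some unit vectors $u$. The variance of $u^Ts$ in the other class is eventually at least one. Threshold $(u^Ts-a^{(i)}u^T\eta)^2$ at a level that tends to zero slowly.

Each rule is consistent. It remains so, with a suitable threshold, when $s$ is perturbed by $o_P(1)$ in norm. ∎

**Proofs of Corollaries 4.1 and 4.2.** Corollary 4.1 combines Proposition 2.1 with Theorems 2.1 and 3.1.

In Corollary 4.2, (A-ii) holds with $r=0$ and $\tau\asymp p$. If $\alpha<2K/(2K+1)$, then $N^{1/2}(N/p)^K\to0$, and (A.2) gives (i).

For (ii), take $\mu=0$. Let $\Sigma$ equal $(j+1)I$ on the $j$th of $K+2$ coordinate blocks of size $\lfloor p/(K+2)\rfloor$, for $j=0,\dots,K+1$. On that block let $D=\delta(-1)^j\binom{K+1}jI$. On any leftover coordinates put $\Sigma=I$ and $D=0$. Set $\Sigma_i=\Sigma+a^{(i)}D$.

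A finite difference of order $K+1$ annihilates polynomials of degree at most $K$. Hence $\operatorname{tr}(D\Sigma^k)=0$ for $k\le K$, while $|\operatorname{tr}(D\Sigma^{K+1})|\asymp\delta p$. Since $\alpha>2K/(2K+1)$, we can choose
$$p^K/N^{K+1}\ll\delta^2\ll N^{-1/2}.$$
The left side of (4.1) is then $O(N\delta^4)\to0$, whereas $\theta_{K+1}^2\asymp N^{K+1}\delta^2/p^K\to\infty$. ∎
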